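\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\E}{\bm{E}}
\newcommand{\Sin}{\bm{S}}
\newcommand{\Sout}{\overline{\bm{S}}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Restructuring Arbitrary Decomposable Probabilistic Circuits\\ with the Optimal Size Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

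\begin{document}
\maketitle

\begin{abstract}
Restructuring a probabilistic circuit (PC) means rewriting it so that it follows a given vtree. Zhang, Wang, Arenas and Van den Broeck showed how to do this for \emph{structured} PCs, at a cost determined by a labelling of the target vtree. We remove the structuredness assumption and determine the optimal exponent. Every smooth and decomposable PC $\A$ over $n$ variables can be restructured to size $O(n|\A|^\tau)$, where $\tau$ counts disjoint paths in the induced trees of $\A$. For every pair of source and target trees, no smaller exponent is possible, even approximately. The same construction multiplies two PCs, neither of them structured, in size $O(|\A|^\tau|\B|)$, again with a matching lower bound. For contiguous PCs where $\A$ has binary products and depth $d\ge2$, the exponent $12d$ of Zhang et al.\ falls to its exact value $\lfloor 3d/2\rfloor-1$. With unbounded fan-in the exact value is $3d-2$, which confirms their hypothesis that multiplication is polynomial at constant depth.
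\end{abstract}

\section{INTRODUCTION}

Probabilistic circuits (PCs) describe distributions by graphs of sums and products, and the queries they can answer depend on how their products divide the variables \citep{choi2020}. Smoothness and decomposability suffice for marginals. The standard algorithm for multiplying two circuits needs more, namely a vtree that both follow \citep{shen2016,vergari2021}. This makes it important to know the cost of moving a circuit to a prescribed vtree.

\citet{zhang2025} named this problem \emph{restructuring}. Their main result (Theorem 3.8 there) starts from a structured PC with $n$ variables and hidden state size $h$, together with a labelling of the target vtree by sets of latent variables. It produces a circuit with hidden state size $O(h^M)$ and size $O(nh^{M'})$, where $M\le M'\le 2M$ depend on the labelling. They left open both lower bounds and the optimality of the construction. Their method also relies on the input having a single vtree, which serves as the graph of a Bayesian network. A general decomposable PC, such as one obtained from a grammar, can mix exponentially many tree shapes and has no such graph.

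In this work we show that mixing shapes does not affect the exponent. We attach to each induced tree of the input a number of disjoint paths, and call the largest such number the \emph{linkage} $\tau$. Any smooth and decomposable PC $\A$ can then be restructured to size $O(n|\A|^\tau)$, and this exponent is already necessary for a single shape. For structured inputs the construction also has size $O(nh^{\tau+1})$, where $\tau\le M$ for every labelling. There are vtrees for which every labelling has $M'\ge 3\tau/2$.

We then apply the construction to circuit multiplication. For contiguous circuits, \citet[Theorem 4.6]{zhang2025} obtain the bound $O(|\A|^{12d}|\B|)$ when $\A$ is structured and has depth $d$. They later allow $\B$, but not $\A$, to be non-structured. We allow both to be non-structured and find the exact exponent of $|\A|$.

Our contributions are thus: (1) a restructuring algorithm for all smooth and decomposable PCs (Theorem~\ref{thm:main}); (2) a proof that its size exponent is optimal for every pair of trees (Theorem~\ref{thm:lower}); (3) matching upper and lower bounds for multiplication (Theorems~\ref{thm:mult} and~\ref{thm:multlower}); and (4) the exact exponents for contiguous circuits of a given depth (Theorem~\ref{thm:contig}).

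\section{PROBABILISTIC CIRCUITS}

\paragraph{Notation} The variables are $\X=\{X_1,\dots,X_n\}$ with $n\ge2$. Sets of variables are bold, and $\Sout=\X\setminus\Sin$. A partition of $\X$ may have an empty class. The constants in $O(\cdot)$ are absolute.

\begin{definition}[Probabilistic Circuit]
A PC $\A$ is a rooted DAG whose leaves carry univariate distributions. Each inner node is either a product of at least two children or a sum of its children with positive weights adding up to one. Node $t$ computes $p_t$, and the root computes $p_\A$. The \emph{scope} of a node is the set of variables at the leaves below it. The \emph{size} $|\A|$ is the number of edges.
\end{definition}

Throughout, PCs are \emph{smooth} (the children of a sum have equal scopes) and \emph{decomposable} (the children of a product have disjoint scopes). A sum may be the child of another sum. A nonzero circuit with arbitrary nonnegative weights can be normalized without increasing its size \citep{peharz2015}.

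\begin{definition}[Vtree]
A vtree $W$ is a rooted binary tree with leaf set $\X$, and $\X_w$ is the set of leaves below $w$. A PC \emph{respects} $W$ if each of its products divides its scope as some node of $W$ does. A PC that respects a vtree is \emph{structured}. Its \emph{hidden state size} is the largest number of product nodes with a common scope.
\end{definition}

We use ``respects'' in the same sense for trees whose inner nodes have two or more children.

\begin{definition}[Induced Tree; \citealp{zhao2016}]
The random \emph{induced tree} $T$ of $\A$ is grown from the root by following every child of a product and one child of a sum, drawn according to the weights. Each leaf that is reached samples its variable.
\end{definition}

By decomposability no node is reached twice. The tree $T$ has one leaf per variable, and the sampled values have distribution $p_\A$. We write $p(\Sin\mid F)$ for the distribution of the variables $\Sin$ given an event $F$ in this experiment.

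\begin{definition}[Linkage]
For a partition $\Pp$ of $\X$, a \emph{$\Pp$-path} in a tree $T$ joins two leaves in different classes. Let $\nu(T,\Pp)$ be the maximum number of node-disjoint $\Pp$-paths. For an inner node $w\in W$ with children $l,r$, put $\Pp_w=\{\X_l,\X_r,\X\setminus\X_w\}$. The \emph{linkage} of $\A$ and $W$ is
\[
\tau(\A,W)=\max_{T,\,w}\ \nu(T,\Pp_w),
\]
where $T$ ranges over the induced trees of $\A$.
\end{definition}

If $\A$ respects a tree $V$, then suppressing the sum nodes of any induced tree gives $V$. In that case the linkage is $\tau(V,W):=\max_w\nu(V,\Pp_w)$. In particular, $\tau(W,W)=1$.

\section{PC RESTRUCTURING}

Like \citet{zhang2025}, we build conditional distributions of $\X_w$ by recursion on the target vtree. The construction has three ingredients: (1) conditioning on the event that certain circuit nodes are reached; (2) a canonical family of such events that partitions the sample space; and (3) a sparse Markov chain that converts one family into another.

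\subsection{Conditioning on Circuit Nodes}

For a set $D$ of inner nodes of $\A$, let $[D]$ be the event that $T$ contains all of $D$. We consider only sets with $\Pr[D]>0$. Give $T$ a dummy edge entering its root.

\begin{definition}[Pieces and Cells]
Cutting $T\in[D]$ at the nodes of $D$ divides its edges into \emph{pieces}: two edges are in the same piece if they are connected through nodes outside $D$. A piece includes its leaves and their sampled values. Its \emph{cell} is the set of their variables, which may be empty. Each piece begins at a \emph{port}, which is the dummy edge, a sum node in $D$, or an outgoing edge of a product node in $D$. The piece \emph{above} a node is the one containing the edge that enters it.
\end{definition}

\begin{proposition}\label{prop:pieces}
(i) The cell at each port is the same for all trees in $[D]$. The port of the piece above a node $t$ is the same for all trees in $[D]$ that contain $t$.
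(ii) Given $[D]$, the pieces are mutually independent.
\end{proposition}

\begin{proof}
(i) Two nodes of $T$ with intersecting scopes are comparable in $T$. Since $\A$ is acyclic, $u\in T$ is therefore an ancestor of $t\in T$ exactly when $\A$ has a directed path from $u$ to $t$. So $D$ and $t$ determine the nearest proper ancestor of $t$ in $D$, if there is one. If it is a product, the scope of $t$ determines which of its edges leads to $t$. This identifies the port. The same argument applies to the leaf of a variable, whose ancestors are the nodes of $T$ with that variable in their scope.

(ii) By (i), all possible pieces at a given port end at the same nodes of $D$. Choosing one possible piece at each port and gluing them together thus gives a complete top-down expansion of $\A$ containing $D$. It is an induced tree, so it repeats no node, and cutting it returns the chosen pieces. Hence $[D]$ is the Cartesian product of the sets of possible pieces. The probability of an outcome is a product of edge weights and leaf values, and so factors over the pieces.
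\end{proof}

For $u\in T$, let $\E_D(u)$ be the set of variables whose leaves can be reached downwards from $u$ without meeting a node of $D\setminus\{u\}$. If $u\in D$, this is the union of the cells of the pieces beginning at $u$.

\begin{definition}[Tight Separator]
The set $D$ is a \emph{separator} for $\Pp$ if each cell lies within one class of $\Pp$. It is \emph{tight} if, in addition, $\E_D(u)$ meets at least two classes for every $u\in D$.
\end{definition}

By Proposition~\ref{prop:pieces}(i), both properties depend only on $D$ and not on the tree that contains it. This is why the number of tree shapes will play no role.

\begin{proposition}\label{prop:tight}
Every induced tree $T$ contains exactly one tight separator for $\Pp$, and its size is $\nu(T,\Pp)$. Hence the events $[D]$, for $D$ tight, partition the sample space. Given any one of them, the classes of $\Pp$ are mutually independent.
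\end{proposition}

\begin{proof}
For $u\notin D$, the set $\E_D(u)$ lies in a cell. Conversely, a nonempty cell equals $\E_D(u)$, where $u\notin D$ is the lower end of the first edge of its piece. So $D\subseteq T$ is a tight separator if and only if, for every $u\in T$,
\[
u\in D\iff \E_D(u)\text{ meets at least two classes}.
\]
The right side depends only on which proper descendants of $u$ are in $D$, and it is false at leaves. There is therefore exactly one solution, found bottom-up.

For each $u\in D$, join two leaves of $\E_D(u)$ from different classes. This path stays within the set consisting of $u$ and the nodes outside $D$ whose nearest ancestor in $D$ is $u$. These sets are disjoint, so $\nu(T,\Pp)\ge|D|$. Every $\Pp$-path meets $D$, so equality holds. Independence follows from Proposition~\ref{prop:pieces}(ii).
\end{proof}

\subsection{Moving between Separators}

Fix a partition $\Pp$ and one of its classes $\Sin$, and let $\Qq_{\Sin}=\{\Sin,\Sout\}$. We need to relate the tight separators of $\Pp$ to those of $\Qq_{\Sin}$. Connecting all pairs directly could square the size of the circuit, so Algorithm~\ref{alg:walk} changes one node at a time. We call a piece \emph{inside} if its cell meets $\Sin$.

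\begin{algorithm}[ht]
\caption{Walk from $\Pp$ to $\Qq_{\Sin}$ in an induced tree $T$}\label{alg:walk}
\begin{algorithmic}
\State $D\gets$ the tight separator for $\Pp$ in $T$
\While{some $u\in D$ has $\E_D(u)\subseteq\Sout$}
  \State among these, take the $u$ for which $\E_D(u)$ contains the variable of least index
  \If{the piece above $u$ is inside}
     \State replace $u$ in $D$ by its parent $v$ in $T$ \Comment{slide across $(v,u)$}
  \Else
     \State remove $u$ from $D$ \Comment{drop}
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:walk}
The walk visits only separators for $\Qq_{\Sin}$, never repeats one, and never increases $|D|$. It ends at the tight separator for $\Qq_{\Sin}$ in $T$.
\end{proposition}

\begin{proof}
We maintain the invariant that $D$ is a separator for $\Qq_{\Sin}$ and that $\E_D(u)$ meets $\Sout$ for all $u\in D$. It holds initially, because each $\E_D(u)$ meets a class other than $\Sin$. The sets $\E_D(u)$, $u\in D$, are then nonempty and disjoint, so the choice of $u$ is well defined.

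A drop merges the pieces incident with $u$. None of them is inside, so the merged cell is a nonempty subset of $\Sout$.

In a slide, the piece above $u$ has a nonempty cell and so is more than a single edge. Hence $v$ exists and $v\notin D$. This piece is split at $v$ into parts with cells contained in $\Sin$. One part is the edge $(v,u)$, which merges with the pieces beginning at $u$. The merged piece begins at $v$, and its cell is the old $\E_D(u)$, a nonempty subset of $\Sout$.

In both cases, no node $u'$ that stays in $D$ loses a variable of $\E_D(u')\cap\Sout$, so the invariant persists. Number the nodes of $\A$ by positive integers, parents before children. The sum of the numbers in $D$ decreases at every step, so the walk stops without repetition. When it stops, every $\E_D(u)$ meets both $\Sin$ and $\Sout$.
\end{proof}

Now let $T$ be random. Let $R_D$ be the event that the walk visits $D$, and call $D$ a \emph{state} if $\Pr(R_D)>0$. By Propositions~\ref{prop:tight} and~\ref{prop:walk},
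\begin{equation}\label{eq:ends}
R_D=[D]\qquad\text{whenever $D$ is tight for $\Pp$ or for $\Qq_{\Sin}$.}
\end{equation}
We call these states \emph{initial} and \emph{final}, respectively.

At a non-final state $D$, the node $u$ and the type of step depend only on $D$. Let $F(D,D')$ be the event that $[D]$ holds and that one step applied to $D$ in $T$ yields $D'$. Put $K(D,D')=\Pr(F(D,D')\mid[D])$, and $K(D,\cdot)=0$ for final $D$. A \emph{transition} is a pair with $K(D,D')>0$.

\begin{proposition}\label{prop:markov}
The walk is a Markov chain with kernel $K$. For every non-final state $D$ and every non-initial state $D'$, respectively,
\begin{align}
p(\Sin\mid[D])&=\sum_{D'}K(D,D')\;p(\Sin\mid[D']),\label{eq:fwd}\\
p(\Sout\mid R_{D'})&=\sum_{D}\frac{\Pr(R_D)\,K(D,D')}{\Pr(R_{D'})}\;p(\Sout\mid R_D).\label{eq:bwd}
\end{align}
\end{proposition}

\begin{proof}
On $[D]$, let $I_D$ be the tuple of inside pieces, and let $\mu_D$ be its distribution given $[D]$. The values of $\Sin$ are a function of $I_D$, and those of $\Sout$ are a function of the other pieces. For a transition with event $F=F(D,D')$ we use two facts.

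(a) \emph{On $[D]$, the event $F$ is determined by $I_D$. On $F$, the tuple $I_{D'}$ is a function of $I_D$.} Indeed, a drop is certain and does not touch the inside pieces, while a slide reads and splits one inside piece.

(b) \emph{Given $F$, the tuple $I_{D'}$ has distribution $\mu_{D'}$.} Indeed, $F=[D']\cap\{u\in T\}$ for a drop, and $F=[D']\cap\{(v,u)\in T\}$ for a slide. By Proposition~\ref{prop:pieces}(i), on $[D']$ the additional condition concerns the piece at one fixed port. This is the port of the merged piece, which is not inside. By Proposition~\ref{prop:pieces}(ii), the condition is independent of $I_{D'}$ given $[D']$.

Let $H$ be the event, of positive probability, that the walk begins with a given sequence of sets ending in $D$. We claim that
\begin{equation}\label{eq:inv}
\text{given $H$, the tuple $I_D$ has distribution $\mu_D$ and is independent of $\Sout$.}
\end{equation}
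For a sequence of length one, $H=[D]$ and Proposition~\ref{prop:pieces}(ii) applies. Suppose that \eqref{eq:inv} holds, and extend the sequence by $D'$, giving the event $H\cap F$. By (a),
\begin{equation}\label{eq:step}
\Pr(F\mid H)=K(D,D'),\qquad p(\Sout\mid H\cap F)=p(\Sout\mid H).
\end{equation}
Also by (a), given $H\cap F$ the tuple $I_{D'}$ is independent of $\Sout$ and has the same distribution as given $F$. By (b) this distribution is $\mu_{D'}$, which proves the claim.

The first equation in \eqref{eq:step} is the Markov property. For \eqref{eq:fwd}, split $[D]$ into the events $F(D,D')$ and apply (b). For \eqref{eq:bwd}, split $R_{D'}$ according to the sequence preceding the unique visit to $D'$, and sum \eqref{eq:step} over these sequences.
\end{proof}

\subsection{Recursive Construction}

For each $w\in W$ and each tight separator $C$ for $\Qq_{\X_w}$, we construct a node computing $p(\X_w\mid[C])$.

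If $w$ is a leaf $X_i$, the tight separator in any induced tree consists of the lowest product node $u$ above the leaf of $X_i$. Then $p(X_i\mid[\{u\}])=p_t$, where $t$ is the child of $u$ with scope $\{X_i\}$. We reuse this part of $\A$.

If $w$ has children $l$ and $r$, we use three walks from $\Pp_w$, one for each class.
\begin{enumerate}
\item For $\Sin=\X_l$, create a sum node for each non-final state according to \eqref{eq:fwd}. The nodes for the final states were built at $l$. This yields $p(\X_l\mid[D])$ for every $D$ tight for $\Pp_w$. Do the same for $\Sin=\X_r$.
\item For each such $D$, create the product $p(\X_l\mid[D])\,p(\X_r\mid[D])$. It equals $p(\X_w\mid[D])$ by Proposition~\ref{prop:tight}.
\item For $\Sin=\X\setminus\X_w$, create a sum node for each non-initial state according to \eqref{eq:bwd}. By \eqref{eq:ends}, the products of step 2 serve as the nodes for the initial states, and the nodes for the final states are the ones required at $w$.
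\end{enumerate}
At the root, the only tight separator for $\Qq_{\X}$ is empty, and its node computes $p_\A$.

\begin{theorem}[Restructuring]\label{thm:main}
Let $\A$ be any smooth and decomposable PC, let $W$ be a vtree, and let $\tau=\tau(\A,W)$.
\begin{enumerate}
\item[(i)] The construction gives a PC that respects $W$, computes $p_\A$, and has size $O(n|\A|^\tau)$. It takes $|\A|^{\tau+O(1)}$ arithmetic operations.
\item[(ii)] If $\A$ is structured, with alternating sums and products and hidden state size $h\ge2$, the size is $O(h^{\tau-1}|\A|+nh^\tau)$, and hence $O(nh^{\tau+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The transition graphs are acyclic by the proof of Proposition~\ref{prop:walk}. Correctness follows by induction on $W$ from Propositions~\ref{prop:tight} and~\ref{prop:markov}.

(i) Put $s=|\A|$. Every state has at most $\tau$ nodes. Since $\A$ has at most $s$ inner nodes, the number of sets of at most $k$ of them is at most $\sum_{j\le k}s^j/j!\le 3s^k$. A transition is determined by $D\setminus\{u\}$ together with either the node $u$ (for a drop) or the edge $(v,u)$ (for a slide). So each walk has at most $3s^{\tau-1}\cdot2s$ transitions. Each transition contributes one edge, and step 2 contributes at most $6s^\tau$ edges. Summing over $W$ gives the size bound. The weights are computed in Appendix~\ref{app:time}.

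(ii) Define the \emph{position} of a node as its scope and type, and the position of an edge as the pair of positions of its ends. Each inner position holds at most $h$ nodes, because distinct non-root sums with the same scope have distinct product parents. Thus $|\A|=O(nh^2)$. All induced trees have the same shape, so each walk passes through the same sequence of sets of positions in all of them.

A drop from a set of $j$ positions accounts for at most $h^j$ transitions. The drops of a walk have distinct values of $j$, so they contribute at most $2h^\tau$ in total. Step 2 creates at most $h^\tau$ products. A slide across an edge position $e$ accounts for at most $h^{\tau-1}s_e$ transitions, where $s_e$ is the number of edges of $\A$ in that position. By Claim~\ref{clm:once} in the appendix, there is at most one slide across $e$ in all the walks together. Since $\sum_es_e=|\A|$, the bound follows.
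\end{proof}

We now compare this with \citet{zhang2025}. For an input respecting $V$, their labellings assign to each $w\in W$ a set $\bm C_w$ of inner nodes of $V$. Among other conditions, $\bm C_w$ must meet every path between $\X_w$ and its complement. Their exponents are $M=\max_w|\bm C_l\cup\bm C_r|$ and $M'=\max_w|\bm C_l\cup\bm C_r\cup\bm C_w|$.

\begin{proposition}\label{prop:gap}
Every labelling satisfies $\tau(V,W)\le M$. For every $k$, there are vtrees on $5k$ variables with $\tau(V,W)=k$ for which every labelling has $M'\ge3k/2$.
\end{proposition}

\begin{proof}
Each $\Pp_w$-path has exactly one end in $\X_l$ or exactly one end in $\X_r$, so it meets $\bm C_l\cup\bm C_r$. This proves the first statement.

For the second, arrange variables $X_{i,j}$ in $k$ rows and five columns. Let $V$ join $k$ right-linear vtrees, one per row, and let $Z_{i,j}$ be the parent of $X_{i,j}$ for $j\le4$. Let $W$ split off the columns from left to right. If $w$ splits off column $j$ or lies within it, the $k$ parents of that column meet all $\Pp_w$-paths. The paths from $X_{i,1}$ to $X_{i,2}$ are disjoint, so $\tau=k$.

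Let $\bm C_j$ label the node covering columns $j,\dots,5$. For $j=2,3,4$ and each $i$, it contains $Z_{i,j-1}$ or $Z_{i,j}$. So both $\bm C_2\cup\bm C_3$ and $\bm C_3\cup\bm C_4$ contain a node of row $i$. The first contains two if $Z_{i,3}\in\bm C_3$, and the second contains two if $Z_{i,2}\in\bm C_3$. Hence $2M'\ge3k$.
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{thm:main}(ii) is therefore at most $M'$ unless $M'=\tau$. In that case the earlier exponent is already optimal, by Theorem~\ref{thm:lower} below. Our size bounds use consecutive layers of sums. If alternating layers are required, collapsing them gives size $O(n|\A|^{2\tau})$, still for arbitrary decomposable inputs.
\end{remark}

\subsection{Optimality}

The hard distributions are built by letting variables share random values. Let $\theta_1,\dots,\theta_m$ be independent \emph{parameters}, each uniform on a finite set, and let $\theta_j$ be \emph{seen} by a nonempty set $\Y_j\subseteq\X$. Each variable takes as its value the tuple of parameters it sees. For a node $v$ of a tree $V$, let $\theta^v$ consist of those $\theta_j$ for which $v$ lies in the smallest connected subgraph of $V$ containing $\Y_j$.

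\begin{claim}\label{clm:share}
If $\theta^v$ takes at most $L$ values for each inner node $v$, then this distribution has a PC respecting $V$ with hidden state size at most $L$ and size at most $3nL$.
\end{claim}

\begin{proof}
We use one product node for each conditional $p(\X_v\mid\theta^v)$. For a child $c$ of $v$, let $\theta^{vc}$ be the parameters common to $\theta^v$ and $\theta^c$. A parameter seen in $\X_c$ belongs to $\theta^{vc}$ if it is also seen outside $\X_c$, and otherwise does not belong to $\theta^v$. Hence $p(\X_v\mid\theta^v)=\prod_cp(\X_c\mid\theta^{vc})$. Each factor is a leaf or a uniform mixture of the nodes $p(\X_c\mid\theta^c)$ consistent with the value of $\theta^{vc}$. The root is a uniform mixture as well. Every product has one incoming edge, so there are at most $(n-1)L$ sum edges and $(2n-2)L$ product edges.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $V$ be any tree over $\X$, let $W$ be a vtree, and let $\tau=\tau(V,W)$. For every $h$ there is a PC $\A$ respecting $V$, with hidden state size at most $h$ and size at most $3nh$, with the following property. Every PC that respects $W$ and is within total variation distance $\varepsilon<1$ of $p_\A$ has at least
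\[
(1-\varepsilon)^2h^\tau\ \ge\ (1-\varepsilon)^2\bigl(|\A|/3n\bigr)^\tau
\]
product nodes.
\end{theorem}

\begin{proof}
Choose $w\in W$ with $\tau$ disjoint $\Pp_w$-paths in $V$. Give each path a parameter with $h$ values, seen by its two ends. Claim~\ref{clm:share} with $L=h$ provides $\A$. Its distribution is uniform on a set $\Sigma$ of $h^\tau$ points.

Let a PC respecting $W$ compute $q$, and let it have $N$ products with scope $\X_w$. Each induced tree contains exactly one of them. By Proposition~\ref{prop:pieces}, $q=\sum_{t=1}^N\lambda_tq_t$ is a mixture of distributions under which the three classes of $\Pp_w$ are independent.

Fix $t$, and let $f_1,f_2,f_3$ be the marginals of $q_t$ on the classes. Group the parameters into tuples $a,b,c$ according to the pair of classes that sees them. Then
\[
\sum_{\bm x\in\Sigma}\sqrt{q_t(\bm x)}=\sum_{a,b,c}\sqrt{f_1(a,b)f_2(b,c)f_3(c,a)}\le1,
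\]
because the middle expression is the trace of a product of three matrices of Frobenius norm at most one. Using $\min(y,z)\le\sqrt{yz}$ and Cauchy--Schwarz,
\[
1-\varepsilon\le\sum_{\bm x\in\Sigma}\min\bigl(q(\bm x),h^{-\tau}\bigr)
\le\sum_t\sum_{\bm x\in\Sigma}\min\bigl(\lambda_tq_t(\bm x),h^{-\tau}\bigr)
\le h^{-\tau/2}\sum_t\sqrt{\lambda_t}\le\sqrt{N/h^\tau}.\qedhere
\]
\end{proof}

Fix $W$ and any set of permitted shapes for induced trees. Applying Theorem~\ref{thm:lower} to a shape of largest linkage $\tau$ shows that the worst-case restructured size of a PC of size $s$ is $s^\tau$, up to factors depending only on $n$.

\subsection{Corollaries}

A PC is \emph{deterministic} if no assignment makes two children of a sum positive. The following two statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:det}
If $\A$ is deterministic, so is the circuit of Theorem~\ref{thm:main}.
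\end{corollary}

If some error is acceptable, induced trees of large linkage matter only through their probability.

\begin{corollary}\label{cor:approx}
Let $k\ge1$ and suppose that $\varepsilon=\sum_w\Pr\bigl(\nu(T,\Pp_w)>k\bigr)<1$. Then some PC of size $O(n|\A|^k)$ respects $W$ and is within total variation distance $\varepsilon$ of $p_\A$.
\end{corollary}

\section{PC MULTIPLICATION}

Given PCs $\A$ and $\B$ over $\X$ with nonzero product, we want a PC proportional to $p_\A p_\B$. We make the usual assumption that the product of two leaf functions on the same variable is, up to a computable factor, an admissible leaf. We also take the products of $\B$ to be binary, which at most doubles its size.

\subsection{Multiplying Arbitrary PCs}

Write $\X_b$ for the scope of $b\in\B$. A product $b$ with children $l,r$ defines the partition $\Pp_b=\{\X_l,\X_r,\X\setminus\X_b\}$. Put $\tau(\A,\B)=\max_{T,b}\nu(T,\Pp_b)$, where $T$ ranges over the induced trees of $\A$.

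The tight separators for $\Qq_{\Sin}$ depend only on $\Sin$, and not on how $\Sin$ is divided or what it is joined to. We can therefore restructure $\A$ along all the products of $\B$ at once, extending the on-the-fly multiplication of \citet[Section 4.2]{zhang2025}.

\begin{theorem}\label{thm:mult}
Let $\A$ and $\B$ be smooth and decomposable, and let $\tau=\tau(\A,\B)$. A PC proportional to $p_\A p_\B$, of size $O(|\A|^\tau|\B|)$, can be constructed with $|\A|^{\tau+O(1)}|\B|$ arithmetic operations.
\end{theorem}

\begin{proof}
Going up $\B$, we build a node computing $p_b\cdot p(\X_b\mid[C])$ for every $b\in\B$ and every tight separator $C$ of $\A$ for $\Qq_{\X_b}$. Each scope other than $\X$ is a class of some $\Pp_{b'}$. So $|C|\le\tau$ by Proposition~\ref{prop:tight}, and there are $O(|\A|^\tau)$ choices of $C$.

If $b$ is a leaf on $X_i$, copy the part of $\A$ with scope $\{X_i\}$ and multiply its leaves by $p_b$. If $b$ is a sum, copy it once for each $C$. If $b$ is a product with children $l,r$, perform steps 1--3 for $\Pp_b$. The recurrences are linear, so they remain valid when those of step 1 are multiplied by $p_l$ or $p_r$, and those of step 3 by $p_b=p_lp_r$.

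Each node or edge of $\B$ contributes $O(|\A|^\tau)$ edges. The root with $C=\varnothing$ computes $p_\A p_\B$, and we normalize. The operation count follows from Appendix~\ref{app:time}.
\end{proof}

For circuits on a common vtree, $\tau=1$ and we recover the classical bound $O(|\A||\B|)$. In general the exponent cannot be lowered while the bound stays linear in $|\B|$, whatever structure the output has.

\begin{theorem}\label{thm:multlower}
Let $n\ge3$, let $V$ be any tree, let $W$ be a vtree, and let $\tau=\tau(V,W)$. For all $h$ and $H\ge h^\tau$, there are PCs $\A$ and $\B$ respecting $V$ and $W$, with $|\A|\le3nh$ and $|\B|\le3nH^3$, such that every smooth and decomposable PC $\Cc$ for their product satisfies
\[
|\Cc|\ \ge\ h^\tau H^3\ \ge\ |\A|^\tau|\B|\,/\,(3n)^{\tau+1}.
\]
\end{theorem}

\begin{proof}
The partition at the root of $W$ is refined by the partition at an inner child. So $\tau$ is attained at a non-root node $w$, whose classes $\Y_1,\Y_2,\Y_3$ are all nonempty. Choose a \emph{representative} variable in each class.

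Each variable has two coordinates. The circuit $\A$ generates the first coordinates as in Theorem~\ref{thm:lower}, and its leaves are uniform in the second. The circuit $\B$ is uniform in the first coordinates and generates the second from six parameters with $H$ values each. One parameter is seen by each class $\Y_i$, and one by each pair of representatives. The classes lie in different components of $W-w$. Thus $w$ carries only the three pair parameters, and any other node carries at most one class parameter and two pair parameters. Claim~\ref{clm:share} applies with $L=H^3$. The support $\Sigma$ of the product is in bijection with the values of all $\tau+6$ parameters.

Make the products of $\Cc$ binary, which leaves at most $|\Cc|$ product nodes. In any induced tree, consider the lowest node $t$ whose scope contains at least two representatives. It is a product, and $\Pp_t$ puts the three representatives in different classes. The supports of $p_\Cc(\X\mid[\{t\}])$ for such nodes $t$ therefore cover $\Sigma$.

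By Proposition~\ref{prop:pieces}, each of these supports is a Cartesian product over the classes of $\Pp_t$. It lies in $\Sigma$, so every parameter seen in two of these classes is constant on it. This fixes the three pair parameters. If $\Pp_t=\Pp_w$, it also fixes the $\tau$ parameters of $\A$. Otherwise $\Pp_t$ splits some $\Y_i$, which fixes a class parameter. In both cases the support contains at most a fraction $H^{-3}h^{-\tau}$ of $\Sigma$.
\end{proof}

\subsection{Multiplying Contiguous PCs}

\begin{definition}[Contiguity and Depth]
A PC is \emph{contiguous} if every scope is an interval of $X_1,\dots,X_n$. Its \emph{depth} is the largest number of product nodes on a directed path.
\end{definition}

For a structured PC this is the depth of its vtree. The products of a contiguous $\B$ can be made binary from left to right, which preserves contiguity.

\begin{theorem}\label{thm:contig}
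Let $\A$ and $\B$ be contiguous PCs, not necessarily structured, and let $\A$ have depth at most $d$, where $d\ge2$. Put
\[
\kappa=\begin{cases}\lfloor3d/2\rfloor-1&\text{if the products of $\A$ are binary,}\\ 3d-2&\text{if their fan-in is unrestricted.}\end{cases}
\]
Their product has a PC of size $O(|\A|^\kappa|\B|)$, computable with $|\A|^{\kappa+O(1)}|\B|$ operations. In either case and for each $d$, no size bound $c_d|\A|^{\kappa'}|\B|$ holds with $\kappa'<\kappa$.
\end{theorem}

\begin{proof}
Fix a product $b$ of $\B$ and an induced tree of $\A$ with its sums suppressed. Along $X_1,\dots,X_n$, the class in $\Pp_b$ changes at most three times. Call a node \emph{mixed} if its scope meets two classes. Such a scope is an interval spanning one of the changes. Nodes at the same level have disjoint scopes, so each of the levels $0,\dots,d-1$ has at most three mixed nodes, and level $0$ has one. The highest node of a $\Pp_b$-path is mixed, so $\tau(\A,\B)\le3d-2$.

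If the tree is binary, level $1$ has at most two nodes, so there are $m\le3d-3$ mixed nodes. They form a subtree containing the root, and so have exactly $m+1$ unmixed children in total. Each $\Pp_b$-path contains two of these children, namely the highest unmixed ancestor of each end. Thus $2\tau(\A,\B)\le3d-2$.

The upper bounds now follow from Theorem~\ref{thm:mult}. Appendix~\ref{app:contig} gives contiguous trees with $\tau(V,W)=\kappa$, and Theorem~\ref{thm:multlower} with $h\to\infty$ gives the last statement.
\end{proof}

\begin{corollary}
Two contiguous PCs can be multiplied in polynomial time if one of them has constant depth, and in quasi-polynomial time if one of them has polylogarithmic depth.
\end{corollary}

The first statement was hypothesized for structured circuits in Remark 4.8 of \citet{zhang2025}.

\begin{remark}
For $\A$ with a linear vtree, \citet{zhang2025} prove the bound $O(h^3|\B|)$ and write it as $O(|\A|^2|\B|)$. The second form presumes that $\A$ is dense. For sparse circuits the exponent $3$ is needed: apply Theorem~\ref{thm:multlower} to a linear $V$ with $n=6$, $\X_l=\{X_2,X_3\}$ and $\X_r=\{X_4,X_5\}$.
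\end{remark}

\section{RELATED WORK}

The closest work is \citet{zhang2025}, from which we take the problem, the recursion through conditional distributions, and the notion of contiguity. \citet{berkholz2026} and \citet{decolnet2026} change the vtree of tree decision diagrams in time polynomial in the input and the output, and the latter also treat a signed, rank-based representation. These algorithms start from structured inputs and rely on canonical forms for Boolean functions. \citet{kahdian2027} show that for every vtree some function with a linear-size OBDD needs exponential size on that vtree. For tree tensor networks, the growth of bond dimensions under a change of tree has been studied through cuts and containment exponents \citep{buczynska2015,buczynska2018,garzon2026}. Our bounds count edges, keep the weights nonnegative, and allow inputs with many tree shapes.

Several ingredients have classical origins. Splitting a computation according to which node of a frontier it uses goes back to \citet{valiant1983}. Properties of individual parse trees are used to prove circuit lower bounds by \citet{fijalkow2020}. Within a single tree, the bottom-up rule of Proposition~\ref{prop:tight} is the standard greedy argument for packing and hitting subtrees (cf.\ \citealp{gavril1972}). Advancing one hidden variable at a time is the idea behind exact inference in factorial HMMs \citep{ghahramani1997}, which also suggested the example in Proposition~\ref{prop:gap}. Our lower bounds use the rectangle method of \citet{pipatsrisawat2010} and \citet{bova2016}. The new step is that tightness is a property of a set of circuit nodes alone, and that tight separators are connected by a Markov chain shared by all induced trees.

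\section{DISCUSSION}

The worst-case size exponent of restructuring is the linkage, whether or not the input is structured. The same number is the optimal exponent of $|\A|$ in multiplication bounds that are linear in $|\B|$.

Three questions remain. Our lower bounds use categorical variables whose domains grow with $h$, and they match the upper bounds only up to factors depending on $n$, so sharp bounds over Boolean variables are open. Measured in the hidden state size $h$ instead of $|\A|$, the exponent for structured inputs lies in $[\tau,\tau+1]$, and we have not determined it exactly. Finally, our optimality statements concern the worst case, and a particular distribution may admit a much smaller restructured circuit.

\appendix
\section{ADDITIONAL PROOFS}

\subsection{Each Edge Is Crossed at Most Once}

\begin{claim}\label{clm:once}
Fix an induced tree $T$ and an edge $e$ of $T$. In all the walks used for $W$ together, there is at most one slide across $e$.
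\end{claim}

\begin{proof}
The proof of Proposition~\ref{prop:walk} shows three things about a single walk. An edge whose piece has a cell meeting $\Sout$ keeps that property. An edge in a piece that is not inside never enters an inside piece. A slide across $e$ moves $e$ from an inside piece to one whose cell meets $\Sout$. In particular, one walk crosses $e$ at most once.

Call the inner nodes and the edges of $W$ \emph{sites}. Under incidence, the sites form a tree. Removing a site from $W$ partitions $\X$, and this partition has a tight separator in $T$. If the piece containing $e$ for this separator has a nonempty cell, we say that the site \emph{points} in the direction of the class containing that cell.

The walk with $\Sin=\varnothing$ at the root makes no slides. Every other walk goes from a node site $w$ to an adjacent edge site $m$, and $\Sin$ is the class in the direction of $m$. By the first fact, if $w$ points away from $m$, then $m$ points towards $w$. By the second, if $m$ points away from $w$, then $w$ points towards $m$. So whenever a site points away from a neighbour, that neighbour points towards it.

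If the walk from $w$ to $m$ crosses $e$, the three facts show that $w$ and $m$ point towards each other. By induction on distance, every other site then points towards this pair. No other adjacent pair can point towards each other, so no other walk crosses $e$.
\end{proof}

\subsection{Computing the Weights}\label{app:time}

The probability that $T$ avoids a given set of nodes and edges is obtained in one pass over $\A$, by setting these to zero and the leaves to one. By inclusion--exclusion, $\Pr[D]$ takes $2^{|D|}$ passes. Each event $F(D,D')$ is either $[D]$ or $[D]\cap\{(v,u)\in T\}$, so its probability takes at most $2^{|D|+1}$ passes. Cells, ports and tightness are found in polynomial time from scopes and reachability, as in Proposition~\ref{prop:pieces}(i).

Since $\sum_{j\le\tau}2^js^j/j!=O(s^\tau)$, all states and transition probabilities of one walk can be found with $s^{\tau+O(1)}$ operations. The Markov property then gives all the values $\Pr(R_D)$ in topological order. We need not know $\tau$ in advance: enumerate sets by increasing size until the tight separators found have total probability one.

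\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Each new sum node splits an event into disjoint sub-events. In \eqref{eq:fwd} these are the $F(D,D')$, and in \eqref{eq:bwd} they are the $R_D\cap F(D,D')$. By fact (a) and \eqref{eq:inv}, on each sub-event the variables in the node's scope are independent of the remaining variables. The remaining variables have the same distribution on all the sub-events, namely $p(\Sout\mid[D])$ in the first case and $p(\Sin\mid[D'])$ in the second.

If two children were positive at one assignment, we could therefore extend it to a full assignment that is positive on two disjoint sub-events. Two distinct induced trees of $\A$ would be positive there. A highest sum at which they differ would violate determinism.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Sample an induced tree of the restructured circuit. We check top-down that, in each walk, it passes through state $D$ with probability $\Pr(R_D)$. This holds at the root. It is preserved by \eqref{eq:bwd} because $\sum_{D'}K(D,D')=1$ for non-final $D$, and by \eqref{eq:fwd} because of the Markov property. Consecutive walks agree by \eqref{eq:ends}.

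The product at $w$ indexed by $D$ is thus reached with probability $\Pr[D]$. By Proposition~\ref{prop:tight} and a union bound, some product with $|D|>k$ is reached with probability at most $\varepsilon$. Set these products to zero, delete everything that lies in no surviving induced tree, and normalize. This conditions on an event of probability at least $1-\varepsilon$, so it changes the distribution by at most $\varepsilon$. Walks never increase $|D|$, so all surviving states have at most $k$ nodes. The count in Theorem~\ref{thm:main}(i) applies with $k$ in place of $\tau$.
\end{proof}

\subsection{Extremal Contiguous Trees}\label{app:contig}

We construct ordered trees $V$ of depth $d$ whose leaves, from left to right, form four nonempty blocks coloured $o,l,r,o$. Let $W$ be any contiguous vtree with a node $w$ whose children cover the $l$-block and the $r$-block. Then the colours are the classes of $\Pp_w$, and it suffices to find $\kappa$ disjoint paths between leaves of different colours. We write a node as the tuple of its children and a leaf as its colour.

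\paragraph{Binary products.} Let $Z_1(\alpha,\beta)=\alpha$. For $m\ge2$, let $Z_m=(Z_{m-1},\beta)$ if $m$ is even, and $Z_m=(\alpha,Z_{m-1})$ if $m$ is odd. The tree $Z_m$ has depth $m-1$. Joining the leaves added at stages $2j-1$ and $2j$ gives $\lfloor m/2\rfloor$ disjoint paths. For odd $m$, these avoid the root and the last leaf added, which has colour $\alpha$. Take
\[
V=\bigl(\,(Z_{d-1}(o,l),\,Z_{d-1}(l,r)),\ Z_d(r,o)\,\bigr).
\]
For odd $d$ we obtain $3(d-1)/2$ paths. For even $d$ we obtain $(d-2)+d/2$ paths, and one more that joins the unused leaves of colours $o$ and $l$. In both cases the total is $\lfloor3d/2\rfloor-1$.

\paragraph{Unrestricted fan-in.} Let $N_1(\alpha,\beta)=(\alpha,\beta)$ and $N_j=(\alpha,N_{j-1},\beta)$. Take
\[
V=\bigl(o,\ N_{d-1}(o,l),\ l,\ N_{d-1}(l,r),\ N_{d-1}(r,o)\bigr).
\]
Each of its $3d-2$ inner nodes has two leaf children of different colours, which gives $3d-2$ disjoint paths. \qed

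\end{document}
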